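\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, enumerate, amsmath, amsthm, mathrsfs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mF}{\mathscr{F}}

\begin{document}

\title{A Short Proof that the Doob Fiducial Distribution Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Doob fiducial distribution of Bissiri, Holmes and Walker is the law of the limit of a recursively updated statistic. Their main theorem gives conditions for the limit to exist, and is deduced from a martingale convergence theorem. In this paper we prove it from first principles. The centred increments are added to a running total which is clipped to a small interval, and expanding one square shows that the amounts clipped off are absolutely summable. No maximal inequality, upcrossing count or optional stopping theorem is involved, and the increments need not be square integrable.
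\end{abstract}

Keywords: Almost sure convergence; Fiducial inference; Random series; Skorokhod map.

\section{Introduction}

The fiducial argument of \cite{Fisher1930} seeks a distribution for an unknown parameter without the use of a prior, and \cite{Hannig2009} developed it by inverting the equation which generates the data. \cite{BHW2025}, building on \cite{Doob1949} and \cite{Fong2023}, avoid the inversion. They simulate the unobserved data one value at a time, update a statistic after each value, and take its limit as the fiducial draw. The construction depends on their Theorem~1, which says when there is a limit.

Our aim is to prove that theorem in full using as little as possible. The only tools are Fubini's theorem and monotone convergence. The proof is in Section~\ref{ss:proof}, and it needs nothing beyond the statement and notation which immediately precede it.

\subsection{The set up}

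Let $t_n$ be the value of a statistic computed from $n$ observations. Given known functions $(H_m)$ and independent innovations $(Z_m)$, later values are generated by
\begin{equation}\label{eq:rec}
T_{m+1}=H_m(T_m,Z_m).
\end{equation}

\begin{definition}[\citealp{BHW2025}]
Run \eqref{eq:rec} for $m\geq n$ from $T_n=t_n$. If $(T_m)$ converges almost surely, the law of its limit is called the Doob fiducial distribution.
\end{definition}

On a suitable scale $\varphi$ the update is additive, and the question becomes whether a random series converges. The difficulty is that it usually does not converge absolutely.

\subsection{Demonstrative illustration}

For a normal mean with unit variance the update is $T_{m+1}=T_m+Z_m/(m+1)$, with $Z_m$ standard normal. The expected absolute increments have an infinite sum, so a proof has to exploit cancellation.

We let the cancellation take place in a buffer which can hold any amount between $-\varepsilon$ and $\varepsilon$. Each increment is added to the buffer, and whatever does not fit is removed as overflow. For instance, with $\varepsilon=1$:
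\[
\begin{array}{l|rrrr}
\text{increment} & 0.8 & -1.5 & 1.2 & 0.9\\
\text{buffer} & 0.8 & -0.7 & 0.5 & 1.0\\
\text{overflow} & 0 & 0 & 0 & 0.4
\end{array}
\]
The sum of the increments always equals the sum of the overflows plus the content of the buffer. In the normal model, the calculation below bounds the expected sum of the absolute overflows by $1/(2n\varepsilon)$. So $(T_m)$ stays within $\varepsilon$ of a convergent sequence. As $\varepsilon$ is arbitrary, $(T_m)$ converges.

The remainder of the paper is arranged as follows. Section~2 reviews the existing proofs and the origins of the buffer. Section~3 states and proves the theorem. Section~4 treats a normal and an exponential model, and Section~5 contains some closing remarks.

\section{Background}

\cite{BHW2025} centre the increments and quote Theorem~4.5.2 of \cite{Durrett2019}: a square integrable martingale converges almost surely on the event that its conditional variances have a finite sum. That theorem carries the difficulty. It is obtained by stopping from the $L^2$ martingale convergence theorem, which in that book rests on the upcrossing inequality. Quoting the local convergence theorem of \cite{Chow1965} instead would shorten the reduction, but would leave the same work inside the citation.

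The shortest self-contained proof we know of in the literature follows Kolmogorov. After centring and truncating the increments, one uses their orthogonality to compute the second moment of a block sum. One then proves the maximal inequality, by splitting according to the first time a level is passed. Finally one applies it to a block, and sends in turn the end of the block to infinity, the start of the block to infinity, and the level to zero. A recent account of the $L^2$ theorem by this route is \citet[Theorems 6.7.4 and 6.7.5]{Lorig2026}. Pathwise inequalities such as those of \cite{Acciaio2013} can replace the first passage argument, but the other steps remain. For further short proofs of martingale convergence, see \cite{Isaac1965} and \cite{Chung1971}.

Our proof keeps the customary centring and truncation. It replaces the orthogonality calculation, the maximal inequality and the limits over blocks by the one-step inequality \eqref{eq:step}, which telescopes.

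The ingredients have a history. The buffer is the discrete Skorokhod map on an interval, and the accumulated overflow is known as the play operator; see \cite{Ghomrasni2013}. The closest work is that of \cite{Lochowski2011}, who uses this construction to approximate a process uniformly by one of locally finite variation. For continuous semimartingales, \cite{LM2013} relate the variation required to the quadratic variation. Squaring a reflected recursion and taking expectations is the device of \cite{Kingman1962} for queues. The same algebra underlies the analysis of projected gradient descent by \cite{Zinkevich2003}, from which \cite{Rakhlin2015} derive martingale tail bounds. Also, if the buffer were emptied at each overflow, one would obtain the stopping times used to count the jumps of a martingale; see \cite{Lepingle1976} and \cite{Pisier1988}. Our contribution is to use the summability of the overflow as a direct proof of almost sure convergence, which we have not seen elsewhere.

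\section{General Models}

The following is Theorem~1 of \cite{BHW2025}. All functions are taken to be measurable. The recursion starts at $m=1$, and a start at $m=n$ is covered by relabelling.

\begin{theorem}\label{th:main}
Let $\varphi$ and $g_1,g_2,\dotsc$ be real valued functions, and suppose that:
\begin{enumerate}[i)]
\item $\varphi$ is one-to-one, its range is closed, and its inverse is continuous;
\item $H_m(t,z)=\varphi^{-1}(\varphi(t)+g_m(t,z))$ for all $m$, $t$ and $z$;
\item with probability one, both
\[
\sum_{m=1}^\infty \E(g_m(T_m,Z_m)\mid T_m)
\quad\mbox{and}\quad
\sum_{m=1}^\infty \E(g_m(T_m,Z_m)^2\mid T_m)
\]
are convergent;
\item $T_1,Z_1,Z_2,\dotsc$ are independent, and \eqref{eq:rec} holds for all $m\geq 1$.
\end{enumerate}
Then $(T_m)$ converges almost surely to a random variable $T$.
\end{theorem}

By iv), $T_m$ is a function of $(T_1,Z_1,\dotsc,Z_{m-1})$ and so is independent of $Z_m$. Writing $P_m$ for the law of $Z_m$, the terms of the two series are therefore
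\[
a_m=\int g_m(T_m,z)\,P_m(\dd z)
\quad\mbox{and}\quad
v_m=\int g_m(T_m,z)^2\,P_m(\dd z).
\]
These formulas make sense without any unconditional moments, and we assume none. By iii), $v_m$ is finite almost surely, and then the integral defining $a_m$ exists. On the remaining null set put $a_m=0$.

\subsection{Proof of Theorem \ref{th:main}}\label{ss:proof}

Fix an integer $k\geq1$. Let $I_m$ be the indicator of $\{v_1+\dots+v_m\leq k\}$, so that $\sum_m I_mv_m\leq k$, and put
\[
D_m=I_m\,\{g_m(T_m,Z_m)-a_m\}.
\]
Starting from $W_0=0$, define the buffer $W_m$ and the overflow $R_m$ by
\begin{equation}\label{eq:clip}
W_{m-1}+D_m=W_m+R_m,
\end{equation}
where $W_m$ is the point of $[-1/k,1/k]$ nearest to the left side. If $R_m\neq0$, then $W_m$ is the endpoint with the sign of $R_m$. Hence $W_mR_m=|R_m|/k$ in every case.

The variables $T_m$, $a_m$, $I_m$ and $W_{m-1}$ are functions of $(T_1,Z_1,\dotsc,Z_{m-1})$, which is independent of $Z_m$. Integrating over $Z_m$ first gives
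\begin{equation}\label{eq:moments}
\E(D_m^2)\leq \E(I_mv_m)\leq k
\quad\mbox{and}\quad
\E(W_{m-1}D_m)=0,
\end{equation}
the last product being integrable because $W_{m-1}$ is bounded. Now square \eqref{eq:clip}, drop the term $R_m^2$, and take expectations:
\begin{equation}\label{eq:step}
\frac{2}{k}\,\E|R_m|\leq \E(W_{m-1}^2)-\E(W_m^2)+\E(D_m^2).
\end{equation}
Summing over $m$, with $W_0=0$, gives
\[
\frac2k\,\E\sum_{m=1}^\infty|R_m|\leq \E\sum_{m=1}^\infty I_mv_m\leq k.
\]
So $\sum_m R_m$ converges absolutely, almost surely.

Outside a single null set, this holds for every $k$ and both series in iii) converge. Fix such an outcome and take any $k\geq\sum_m v_m$. Then every $I_m$ is one, so $\varphi(T_{m+1})-\varphi(T_m)=a_m+D_m$ by ii) and iv). Summing and using \eqref{eq:clip},
\[
\varphi(T_{N+1})=\varphi(T_1)+\sum_{m=1}^N(a_m+R_m)+W_N,
\qquad |W_N|\leq 1/k.
\]
Thus $(\varphi(T_N))$ stays within $1/k$ of a convergent sequence. Since $k$ can be arbitrarily large, it is a Cauchy sequence. By i), its limit $L$ lies in the range of $\varphi$, and $T_N\to T=\varphi^{-1}(L)$. \qed

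\subsection{Consequences of the proof}

The proof makes no use of the first argument of $g_m$ being scalar. It therefore applies, one coordinate at a time, to the multivariate updates
\[
T_{m+1,j}=\varphi_j^{-1}(\varphi_j(T_{m,j})+g_{m,j}(T_m,Z_m)),\quad j=1,\dotsc,d,
\]
when i) and iii) hold for each $j$. It also yields the next two classical facts, which are convenient for the illustrations.

\begin{corollary}\label{cor}
Let $(Y_m)_{m\geq1}$ take values in $\BR^d$ and be adapted to a filtration $(\mF_m)_{m\geq0}$. Suppose that each $v_m=\E(|Y_m|^2\mid\mF_{m-1})$ is almost surely finite, where $|\cdot|$ is the Euclidean norm, and put $a_m=\E(Y_m\mid\mF_{m-1})$.
\begin{enumerate}[(a)]
\item The series $\sum_m(Y_m-a_m)$ converges almost surely on $\{\sum_m v_m<\infty\}$.
\item If $\sigma^2=\sum_m\E|Y_m-a_m|^2$ is finite, then
\[
\E\,\sup_{N}\Big|\sum_{m=1}^N(Y_m-a_m)\Big|\leq\sqrt2\,\sigma .
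\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $D_m=I_m(Y_m-a_m)$ and replace the interval by the closed ball of radius $1/k$ about the origin. If $R_m\neq0$, then $|W_m|=1/k$ and $R_m$ is a positive multiple of $W_m$, so $\langle W_m,R_m\rangle=|R_m|/k$. Conditioning on $\mF_{m-1}$ gives \eqref{eq:moments}, and hence \eqref{eq:step}, with inner products in place of products. So $\sum_m|R_m|<\infty$ almost surely. For every $k\geq\sum_mv_m$, the partial sums of $\sum_m(Y_m-a_m)$ are within $1/k$ of those of $\sum_mR_m$, and they therefore form a Cauchy sequence.

For (b), we may assume $\sigma>0$. Take $D_m=Y_m-a_m$ and a ball of radius $\varepsilon$. Summing \eqref{eq:step}, with $\varepsilon$ in place of $1/k$, gives $2\varepsilon\,\E\sum_m|R_m|\leq\sigma^2$. The supremum is at most $\varepsilon+\sum_m|R_m|$, so its mean is at most $\varepsilon+\sigma^2/(2\varepsilon)$. Choose $\varepsilon=\sigma/\sqrt2$.
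\end{proof}

For $d=1$, part (b) is due to \cite{Dubins1988}, who showed that $\sqrt2$ is the best possible constant.

\section{Illustrations}

We revisit two models from \cite{BHW2025}.

\subsection{Normal model}

With both parameters unknown, $n\geq2$ and $S_n^2>0$, the sample mean and variance are updated for $m\geq n$ by
\[
T_{m+1}=T_m+\frac{S_mZ_m}{m+1},\qquad
S_{m+1}^2=S_m^2(1+U_m),\qquad
U_m=\frac{Z_m^2}{m+1}-\frac1m,
\]
where the $Z_m$ are independent and standard normal. \cite{BHW2025} impose a bound on $S_m^2$ in order to check iii). This can be avoided by treating the variance first.

We have $U_m\geq-1/2$, $|\E(U_m)|\leq1/m^2$ and $\E(U_m^2)\leq3/m^2$. For $u\geq-1/2$,
\[
|\log(1+u)-u|\leq u^2\quad\mbox{and}\quad|\log(1+u)|\leq2|u|,
\]
so the first two moments of $\log(1+U_m)$ are $O(m^{-2})$. Theorem~\ref{th:main} with $\varphi=\log$ shows that $S_m^2$ has a finite positive limit almost surely. The increments of $T_m$ have $a_m=0$ and $v_m=S_m^2/(m+1)^2$, which is then almost surely summable. Hence $T_m$ converges by Corollary~\ref{cor}(a).

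\subsection{An exponential example}

Here $T_n=t_n>0$ and $T_{m+1}=T_m+T_m(Z_m-1)/(m+1)$, with independent standard exponential $Z_m$. \cite{BHW2025} use Kakutani's theorem on product martingales for this model. Alternatively, note that
\[
\E(T_{m+1}^2)=\E(T_m^2)\{1+(m+1)^{-2}\},
\]
so $\E(T_m^2)\leq t_n^2e^{1/n}$ for all $m\geq n$. The increments have conditional mean zero, and from any time $N\geq n$ onwards their second moments sum to at most $t_n^2e^{1/n}/N$. Corollary~\ref{cor} gives an almost sure limit $T$, together with
\[
\E\,\sup_{m\geq N}|T_m-T_N|\leq t_n\sqrt{2e^{1/n}/N}.
\]
So the convergence also holds in $L^1$, and $\E(T)=t_n$. The same inequality bounds the error made by ending the simulation at time $N$.

\section{Discussion}

The proof of Theorem~\ref{th:main} uses independence only in \eqref{eq:moments}, where a centred increment is seen to be uncorrelated with one bounded function of the past. The cancellation which makes the series converge takes place inside the buffer, and what is left over is controlled by a series of nonnegative terms with finite mean.

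The proof also settles a small point about integrability. The argument of \cite{BHW2025} passes through their Corollary~1, which assumes square integrable increments, and this does not follow from i)--iv). For example, let $\varphi$ be the identity, $T_1=0$ and the $Z_m$ standard normal, with $g_2(t,z)=ze^{t^2/4}$ and $g_m(t,z)=z/m$ for $m\neq2$. All four conditions hold, but $v_2=e^{Z_1^2/2}$ has infinite mean. A further localization would repair their argument. In Section~\ref{ss:proof} nothing needs to be added, since expectations are taken only after multiplying by $I_m$.

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{Acciaio2013}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme.
A trajectorial interpretation of Doob's martingale inequalities.
\emph{Annals of Applied Probability}, 23:1494--1505, 2013.

\bibitem[Bissiri et~al.(2025)]{BHW2025}
P.~G. Bissiri, C.~Holmes, and S.~Walker.
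A new look at fiducial inference.
arXiv:2504.19172, 2025.

\bibitem[Chow(1965)]{Chow1965}
Y.~S. Chow.
Local convergence of martingales and the law of large numbers.
\emph{Annals of Mathematical Statistics}, 36:552--558, 1965.

\bibitem[Chung(1971)]{Chung1971}
K.~L. Chung.
A simple proof of Doob's convergence theorem.
\emph{S\'eminaire de Probabilit\'es}, 5:76, 1971.

\bibitem[Doob(1949)]{Doob1949}
J.~L. Doob.
Application of the theory of martingales.
In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, Paris, 1949.

\bibitem[Dubins and Schwarz(1988)]{Dubins1988}
L.~E. Dubins and G.~Schwarz.
A sharp inequality for sub-martingales and stopping-times.
\emph{Ast\'erisque}, 157--158:129--145, 1988.

\bibitem[Durrett(2019)]{Durrett2019}
R.~Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem[Fisher(1930)]{Fisher1930}
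R.~A. Fisher.
Inverse probability.
\emph{Proceedings of the Cambridge Philosophical Society}, 26:528--535, 1930.

\bibitem[Fong et~al.(2023)]{Fong2023}
E.~Fong, C.~Holmes, and S.~G. Walker.
Martingale posterior distributions.
\emph{Journal of the Royal Statistical Society, Series B}, 85:1357--1391, 2023.

\bibitem[Ghomrasni and {\L}ochowski(2013)]{Ghomrasni2013}
R.~Ghomrasni and R.~M. {\L}ochowski.
The play operator, the truncated variation and the generalisation of the Jordan decomposition.
arXiv:1311.6405, 2013.

\bibitem[Hannig(2009)]{Hannig2009}
J.~Hannig.
On generalized fiducial inference.
\emph{Statistica Sinica}, 19:491--544, 2009.

\bibitem[Isaac(1965)]{Isaac1965}
R.~Isaac.
A proof of the martingale convergence theorem.
\emph{Proceedings of the American Mathematical Society}, 16:842--844, 1965.

\bibitem[Kingman(1962)]{Kingman1962}
J.~F.~C. Kingman.
Some inequalities for the queue GI/G/1.
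\emph{Biometrika}, 49:315--324, 1962.

\bibitem[L\'epingle(1976)]{Lepingle1976}
D.~L\'epingle.
La variation d'ordre $p$ des semi-martingales.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 36:295--316, 1976.

\bibitem[{\L}ochowski(2011)]{Lochowski2011}
R.~M. {\L}ochowski.
On pathwise uniform approximation of processes with c\`adl\`ag trajectories by processes with finite total variation.
arXiv:1106.2630, 2011.

\bibitem[{\L}ochowski and Mi{\l}o\'s(2013)]{LM2013}
R.~M. {\L}ochowski and P.~Mi{\l}o\'s.
On truncated variation, upward truncated variation and downward truncated variation for diffusions.
\emph{Stochastic Processes and their Applications}, 123:446--474, 2013.

\bibitem[Lorig(2026)]{Lorig2026}
M.~Lorig.
An introduction to applied probability and stochastic processes: open lecture notes.
arXiv:2611.10948, 2026.

\bibitem[Pisier and Xu(1988)]{Pisier1988}
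G.~Pisier and Q.~Xu.
The strong $p$-variation of martingales and orthogonal series.
\emph{Probability Theory and Related Fields}, 77:497--514, 1988.

\bibitem[Rakhlin and Sridharan(2015)]{Rakhlin2015}
A.~Rakhlin and K.~Sridharan.
On equivalence of martingale tail bounds and deterministic regret inequalities.
arXiv:1510.03925, 2015.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{Proceedings of the 20th International Conference on Machine Learning}, pages 928--936, 2003.

\end{thebibliography}

\end{document}
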